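# When does recursive ambiguity fade away?

Claude

*Autonomous unpublished manuscript*

**Abstract**

If ambiguity about the next observation fades away, does ambiguity about the distant future fade too? We answer this question for a decision-maker who evaluates acts by backward induction. Let her priors depend in a Lipschitz way on a hyperparameter in a compact metric space. Ambiguity fades away for every such family if and only if the Lipschitz functions on that space have sequential Rademacher complexity $O(\sqrt n)$. Otherwise it can stay at its maximum forever, and so can a speculative bubble, even though all posteriors merge. The critical dimension is two: one hyperparameter guarantees that ambiguity fades, and two do not.

*Keywords*: Ambiguity, learning, dynamic consistency, merging of opinions, speculative bubbles.

*JEL Classification*: D81, D83, C11, G12

## 1 Introduction

Learning tends to remove ambiguity. Marinacci (2002) proves this for sampling from ambiguous urns, and Marinacci and Massari (2019) for finite sets of possibly misspecified models. Massari and Newton (2019) treat exponential families with a rich prior support, and in the multinomial case they obtain the conclusion on every sequence of observations. They infer that ambiguity which fades cannot account for long-run speculative trade.

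These results concern acts that pay off in the next period. A dynamically consistent decision-maker evaluates later payoffs by backward induction, with a worst-case prior that may change at every date (Epstein and Schneider, 2003). A speculative price is computed in the same way, since the asset passes at every date to the most optimistic trader (Harrison and Kreps, 1978). Small one-step disagreements can then accumulate. We call the accumulated amount *recursive ambiguity* and ask when it fades away.

The answer depends on the geometry of the set of priors. Theorem 1 characterizes the spaces of hyperparameters that guarantee fading, and the characterization is the same for every learnable family of models. Any set of priors of dimension below two is safe. In dimension two there is a compact set of nearly uniform polynomial priors on the bias of a coin whose posteriors merge on every path, while recursive ambiguity is maximal at every history. In her worst case the decision-maker is certain that the long-run frequency lies in a set that all her priors consider null. Theorem 2 gives the corresponding sharp condition on the smoothness of the priors.

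The closest earlier results extend the merging theorem of Blackwell and Dubins (1962). Schervish and Seidenfeld (1990) treat sets of probabilities that are updated one by one, with no switching among them. Bier and Engelage (2010) prove merging for dynamic risk measures, and Föllmer and Penner (2006) and Acciaio et al. (2012) study the related property of asymptotic precision. Their hypotheses are placed on the dynamic risk measure itself. We start from the priors, and find that backward induction can destroy absolute continuity even when all priors are uniformly close. The gap between one-step and infinite-horizon merging is well known (Kalai and Lehrer, 1994), as is the role of square-summable disagreements (Kakutani, 1948; Kabanov et al., 1977). Our contribution is to determine when Bayesian updating of many priors produces such summability.

For applications, the results qualify the link between learning and speculation studied by Morris (1996) and Werner (2017). When recursive ambiguity fades, the speculative premium vanishes uniformly over assets whose dividends total at most one. When our condition fails, an asset that pays at most one unit can be priced at one forever, while every trader's valuation tends to zero.

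The persistence result has two limits. It concerns long-dated payoffs, which matter little if dividends are bounded and discounted at a fixed rate. It also requires priors that disagree about ever finer features of the parameter.

## 2 Probabilities

Observations take values in a Polish space $X$, and $x^t=(x_1,\dots,x_t)$ denotes a history. The models $\{P_\theta:\theta\in\Theta\}$ are laws on $X^\infty$, specified by jointly measurable one-step densities. The set $\Theta$ is a compact subset of a Euclidean space with positive Lebesgue measure, and $\mu$ is the uniform distribution on it. We assume that the likelihood satisfies $0<\int P_\theta(x^t)\,d\mu<\infty$ at every history, so that Bayes' rule always applies.

A prior is described by a continuous *weight* $g:\Theta\to[\frac12,2]$, to which its density is proportional. The particular bounds only affect constants. We write $P_g$ for the resulting joint law of the parameter and the observations, $P$ for the law with $g\equiv1$, and $E$ for expectation under $P$. With $M^g_t:=E[g(\theta)\mid x^t]$, Bayes' rule gives

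$$P_g(dx_{t+1}\mid x^t)=\frac{M^g_{t+1}}{M^g_t}\,P(dx_{t+1}\mid x^t).\tag{1}$$

Throughout, the parameter is *learnable*: there is an estimator $\hat\theta_t=\hat\theta_t(x^t)\in\Theta$ that converges to $\theta$, $P$-almost surely. Multinomial, Gaussian and Poisson models and finite Markov chains all qualify.

Let $\hat S$ be the set of paths on which the posterior variance of $\theta$ under $P$ tends to zero. The posterior mean need not converge on these paths. By martingale convergence, $P(\hat S)=1$. In the iid multinomial model on the full simplex the posterior is Dirichlet, with variance $O(1/t)$ at all histories, so $\hat S$ contains every path.

## 3 Decisions

The decision-maker holds a set $\mathcal C$ of weights that is compact in the supremum norm. An act $f$ with maturity $T$ yields utility $u(f(x^T))\in[0,1]$. She evaluates it by the recursion

$$\underline V(x^T)=u(f(x^T)),\qquad \underline V(x^t)=\inf_{g\in\mathcal C}\int_X\underline V(x^t,x)\,P_g(dx\mid x^t).$$

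Replacing the infimum by a supremum defines the upper value $\overline V$. With linear utility and no interest, $\overline V$ is the Harrison–Kreps price in a market with one trader for each prior and no short sales.

A *switching rule* $\sigma$ is a measurable map from histories to $\mathcal C$. Let $Q_\sigma$ be the law on $X^\infty$ whose one-step predictive distribution at $x^t$ is $P_{\sigma(x^t)}(\cdot\mid x^t)$. By backward induction, $\underline V(x^t)$ and $\overline V(x^t)$ are the infimum and the supremum over $\sigma$ of expected utility under $Q_\sigma(\cdot\mid x^t)$. Neither value changes if $\mathcal C$ is replaced by its closed convex hull.

## 4 Long-run ambiguity

Following Marinacci (2002), we measure ambiguity by the gap between the best and the worst evaluation. The supremum of $\overline V(x^t)-\underline V(x^t)$ over all maturities and all payoffs in $[0,1]$ is

$$A(x^t):=\sup_{\sigma,\sigma'}\ \sup_{B\subseteq X^\infty}\big|Q_\sigma(B\mid x^t)-Q_{\sigma'}(B\mid x^t)\big|\in[0,1],$$

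where $B$ ranges over measurable events.

**Definition 1.** *Recursive ambiguity fades away on a path if $A(x^t)\to0$ along that path.*

Without switching, compactness is enough. For every event $B$,

$$|P_g(B\mid x^t)-P(B\mid x^t)|\le E\big[\,|g(\theta)-M_t^g|\ \big|\ x^t\big].\tag{2}$$

Since $\mathcal C$ is equicontinuous, the right side tends to zero on $\hat S$, uniformly in $g\in\mathcal C$. For every set of priors in this paper, therefore, ambiguity fades away on $\hat S$ in the sense of Massari and Newton (2019).

## 5 Main result

Let $(\Lambda,d)$ be a compact metric space of hyperparameters. Let $L(\Lambda)$ be the space of Lipschitz functions $h:\Lambda\to\mathbb R$, with norm $\|h\|:=\max\{\sup|h|,\operatorname{Lip}(h)\}$.

**Definition 2.** *Let $\mathcal C=\{g_\lambda:\lambda\in\Lambda\}$, and write $G(\theta)$ for the function $\lambda\mapsto g_\lambda(\theta)$. The family is **Lipschitz** if $\sup_\theta\|G(\theta)\|<\infty$. It is **regular** if, in addition, $G:\Theta\to L(\Lambda)$ is continuous.*

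For example, a family indexed by a cube is regular if $g_\lambda(\theta)$ and its gradient in $\lambda$ are jointly continuous.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs, with expectation $\mathbb E$. A sequence is *predictable* if its $j$-th term is a function of $\varepsilon_{<j}:=(\varepsilon_1,\dots,\varepsilon_{j-1})$. Define

$$R_n(\Lambda):=\sup_{(\lambda_j)}\ \mathbb E\sup_{\|h\|\le1}\sum_{j=1}^n\varepsilon_jh(\lambda_j),\qquad \gamma(\Lambda):=\sup_{n\ge1}\frac{R_n(\Lambda)}{\sqrt n},$$

where $(\lambda_j)$ ranges over predictable sequences in $\Lambda$. The quantity $R_n(\Lambda)$ is the sequential Rademacher complexity (Rakhlin et al., 2015) of the unit ball of $L(\Lambda)$. It involves neither the models nor the priors.

**Theorem 1.**

**(a)** *If $\gamma(\Lambda)<\infty$, recursive ambiguity fades away $P$-almost surely for every Lipschitz family indexed by $\Lambda$. If the family is regular, it fades away on every path in $\hat S$. For any Lipschitz family and any history,*

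$$A(x^t)\le611\,\gamma(\Lambda)\,\inf_{\theta'\in\Theta}E\big[\|G(\theta)-G(\theta')\|^2\ \big|\ x^t\big]^{1/2}.\tag{3}$$

**(b)** *If $\gamma(\Lambda)=\infty$, then for every $\delta\in(0,\frac12]$ there are a regular family of polynomial weights with $\sup_\theta\|G(\theta)-1\|\le\delta$, a switching rule $\sigma$, and a Borel set $\Theta^*\subset\Theta$ of Lebesgue measure zero such that*

$$Q_\sigma\big(\hat\theta_t\text{ converges to a point of }\Theta^*\big)=1.$$

*For this family, $A(x^t)=1$ for every $t$ and $P$-almost every $x^t$. If $X$ is countable, $A(x^t)=1$ at every history.*

The proof is in the Appendix.

Here is the intuition. A single weight within $\delta$ of one generates squared one-step disagreements with $P$ whose expected sum is $O(\delta^2)$. Different priors, however, may disagree about different digits of $\theta$, and those digits are learned at different times. A switching rule can consult each prior while its digit is being learned, and so add up their disagreements. The Lipschitz condition makes nearby priors share their opinions, and $\gamma(\Lambda)$ measures how much separate disagreement remains possible.

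Recall that the upper box dimension of a compact metric space is $\limsup_{r\to0}\ln\mathcal N(r)/\ln(1/r)$, where $\mathcal N(r)$ is the size of a smallest $r$-net.

**Corollary 1.** *If $\mathcal C$ has upper box dimension less than two in the supremum norm, recursive ambiguity fades away on every path in $\hat S$. The number two is sharp: Theorem 1(b) applies to $\Lambda=[0,1]^2$.*

*Proof.* We first bound $\gamma$ by a standard chaining argument. Let $\Lambda_k$ be a smallest $2^{-k}$-net of $\Lambda$ and fix $J$. Let $\pi_J\lambda$ be a nearest point of $\Lambda_J$ to $\lambda$, and recursively let $\pi_{k-1}\lambda$ be a nearest point of $\Lambda_{k-1}$ to $\pi_k\lambda$, with fixed tie-breaking. If $\|h\|\le1$, then $h(\lambda)$ is within $2^{-J}$ of

$$h(\pi_0\lambda)+\sum_{k=1}^J\big[h(\pi_k\lambda)-h(\pi_{k-1}\lambda)\big].$$

The term of level $k\ge0$ is a function of $\pi_k\lambda$ bounded by $2^{1-k}$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give

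$$\mathbb E\sum_{z\in\Lambda_k}\Big|\sum_{j\le n}\varepsilon_j1\{\pi_k\lambda_j=z\}\Big|\le\sqrt{n|\Lambda_k|}.$$

Letting $J\to\infty$ yields $\gamma(\Lambda)\le\sum_{k\ge0}2^{1-k}\sqrt{|\Lambda_k|}$, which is finite in dimension less than two.

Now let $\mathcal C$ have dimension $D<2$ and choose $\alpha\in(D/2,1)$. Index $\mathcal C$ by itself, with the metric $d(g,g')=\sup|g-g'|^\alpha$. This space has dimension $D/\alpha<2$. Given $\theta,\theta'$, put $v=\sup_{g\in\mathcal C}|g(\theta)-g(\theta')|$. The function $G(\theta)-G(\theta')$ is bounded by $v$, and its values at $g$ and $g'$ differ by at most

$$2\min\{v,\sup|g-g'|\}\le2v^{1-\alpha}d(g,g').$$

By equicontinuity the family is regular, so Theorem 1(a) applies.

For the square we use the matching theorem of Ajtai et al. (1984). It states that if $y_1,\dots,y_n,y'_1,\dots,y'_n$ are independent and uniform on $[0,1]^2$, the minimum over permutations $\pi$ of $\sum_j|y_j-y'_{\pi(j)}|$ has expectation at least $c\sqrt{n\ln n}$, for an absolute $c>0$. By Kantorovich duality, this minimum is the supremum of $\sum_j[h(y_j)-h(y'_j)]$ over 1-Lipschitz $h$. We may take $h$ to vanish at the center of the square, so that $\|h\|\le1$. Multiplying the $j$-th bracket by $\varepsilon_j$ does not change the law of the supremum. Hence $2R_n([0,1]^2)\ge c\sqrt{n\ln n}$, and $\gamma([0,1]^2)=\infty$. The resulting set of weights is a Lipschitz image of the square, so its dimension is at most two. □

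To translate the theorem into prices, let $X$ be finite and consider an asset with nonnegative dividends $z(x^t)$ whose total is at most one. Its Harrison–Kreps price at zero interest is the smallest nonnegative solution of

$$p(x^t)=\sup_{g\in\mathcal C}\sum_{x\in X}P_g(x\mid x^t)\,[z(x^t,x)+p(x^t,x)].$$

By monotone convergence from finite maturities, $p(x^t)$ is the supremum over $\sigma$ of expected future dividends under $Q_\sigma(\cdot\mid x^t)$. It therefore exceeds any trader's buy-and-hold valuation by at most $A(x^t)$, and the premium vanishes whenever recursive ambiguity does.

**Corollary 2.** *Let $X$ be finite, take the priors of Theorem 1(b), and let $\eta>0$. There is an asset that pays one unit at most once and has the following properties.*

- *Every trader initially believes that it will ever pay with probability at most $\eta$.*
- *The highest buy-and-hold valuation tends to zero $P$-almost surely.*
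- *Its price is one at every history at which it has not yet paid.*

*Proof.* Choose relatively open sets $O_k\supset\Theta^*$ with $\mu(O_k)<\eta2^{-k-2}$. Choose closed sets $C_k\subset O_k$ whose relative interiors contain $\lim\hat\theta_t$ with $Q_\sigma$-probability above $1-2^{-k}$. For sufficiently large dates $T_1<T_2<\cdots$,

$$Q_\sigma(\hat\theta_{T_k}\in C_k)>1-2^{-k},\qquad P(\hat\theta_{T_k}\in C_k)<\eta2^{-k-2}.$$

Let the asset pay at the first $T_k$ with $\hat\theta_{T_k}\in C_k$. It pays $Q_\sigma$-almost surely, and $Q_\sigma$ gives positive probability to every history. This proves the claim about the price. Under $P$, the conditional probability of a future payment is a nonnegative supermartingale whose mean tends to zero, so it tends to zero almost surely. The other two claims follow because $P_g(\cdot\mid x^t)\le4P(\cdot\mid x^t)$. □

Large sets of priors can still be safe if they share enough smoothness in $\theta$. Let $\omega:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Let $\mathcal C_\omega$ be the set of all weights that satisfy $|g(\theta)-g(\theta')|\le\omega(|\theta-\theta'|)$.

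**Theorem 2.** *Consider the iid multinomial model with $m\ge2$ outcomes on the full simplex, and let $\mathcal C=\mathcal C_\omega$. If $\int_0^1\omega(r)^2\,dr/r<\infty$, recursive ambiguity fades away uniformly over all paths, with*

$$A(x^t)^2\le128\,(m-1)\int_0^{(t+m)^{-1/2}}\frac{\omega(r)^2}{r}\,dr.$$

*If the integral diverges, $A(x^t)=1$ at every history.*

The proof is in the Appendix. The same square-Dini integral governs absolute continuity in harmonic analysis (Fabes et al., 1984).

For a coin, a common bound on the derivatives of the weights thus gives $A(x^t)=O(t^{-1/2})$ on every sequence. A modulus of order $(\ln\frac1r)^{-\beta}$ guarantees fading exactly when $\beta>\frac12$. The assumptions on priors in Massari and Newton (2019), with compactness read in the supremum norm, do not guarantee it, because the family of Theorem 1(b) satisfies them.

## 6 Appendix

We write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|$, and $e_\lambda$ for the functional $h\mapsto h(\lambda)$, which has norm one. We abbreviate $M^{g_\lambda}_t$ to $M^\lambda_t$ and $E[\,\cdot\mid x^t]$ to $E_t$, and we set

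$$a_s^2:=\sup_{g\in\mathcal C}E_s\big[(M^g_{s+1}-M^g_s)^2\big].$$

For $U\subseteq\Lambda$, define $R_n(U)$ and $\gamma(U)$ by restricting the points $\lambda_j$ to $U$. Backward induction gives $R_n(U)=\Psi_n(0)$, where

$$\Psi_0=\|\cdot\|_*,\qquad\Psi_{k+1}(y)=\sup_{\lambda\in U}\tfrac12\big[\Psi_k(y+e_\lambda)+\Psi_k(y-e_\lambda)\big].$$

Each $\Psi_k$ is convex, so replacing $e_\lambda$ by $ce_\lambda$ with $|c|\le1$ cannot raise the bracket. Hence, for predictable $c_j\in[-1,1]$ and $\lambda_j\in U$,

$$\mathbb E\Big\|\sum_{j\le n}c_j\varepsilon_je_{\lambda_j}\Big\|_*\le R_n(U).\tag{4}$$

In particular, $R_n(U\cup U')\le R_n(U)+R_n(U')$. The four lemmas used below follow the proofs of the theorems.

**Proof of Theorem 1(a)**

Fix a history $x^t$, a date $T\ge t$ and a finite set $\Lambda'\subseteq\Lambda$. At each $x^s$, let $\lambda_s$ maximize $E_s[(M^\lambda_{s+1}-M^\lambda_s)^2]$ over $\Lambda'$. Put

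$$D_s=M^{\lambda_s}_{s+1}-M^{\lambda_s}_s,\qquad V=\sum_{s=t}^TE_tD_s^2.$$

Conditioning on $x^{s+1}$ gives $E_t[D_sg_{\lambda_s}(\theta)]=E_t[D_sM^{\lambda_s}_{s+1}]=E_tD_s^2$. For fixed $\theta'$, conditioning on $x^s$ gives $E_t[D_sg_{\lambda_s}(\theta')]=0$. By the Cauchy–Schwarz inequality and Lemma 2,

$$V=E_t\Big\langle\sum_{s=t}^TD_se_{\lambda_s},\,G(\theta)-G(\theta')\Big\rangle\le108\,\gamma(\Lambda)\sqrt V\,\big(E_t\|G(\theta)-G(\theta')\|^2\big)^{1/2}.$$

Let $T\to\infty$ and let $\Lambda'$ increase to a dense set. Monotone convergence yields

$$S_t:=E_t\sum_{s\ge t}a_s^2\le(108\,\gamma(\Lambda))^2\inf_{\theta'}E_t\|G(\theta)-G(\theta')\|^2.$$

Lemma 1 gives $A(x^t)^2\le32S_t$, and (3) follows.

For a Lipschitz family, $S_0<\infty$. Thus $S_t$ is a nonnegative supermartingale with $ES_t\to0$, and $S_t\to0$ almost surely.

For a regular family, bound the infimum in (3) by averaging the squared norm over an independent draw $\theta'$ from the posterior. Since $G$ is bounded and uniformly continuous, this average tends to zero on $\hat S$. □

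**Proof of Theorem 1(b)**

*Step 1: the blocks.* Let $\lambda^*$ and $U_r$ be as in Lemma 3. Apply that lemma for $k=1,2,\dots$ with parameters

$$r_k\le2^{-k},\qquad\delta_k=2^{-k}\delta,\qquad\eta_k=2^{-k-1}3^{-N_{k-1}},$$

where $n_k$ is the length of block $k$, $N_k=n_1+\dots+n_k$ and $N_0=0$. Call the functions of this block $F^{k,w}$. Choose $r_{k+1}<r_k$ so small that these functions vanish on $U_{r_{k+1}}$, and that $U_{r_{k+1}}$ contains none of the finitely many points used by block $k$, except possibly $\lambda^*$. Then every other block vanishes at each point used by block $k$.

*Step 2: the dates.* Set $T_0=0$ and $\rho_0=1$. Given $T_{k-1}$, apply Lemma 4 to block $k$ with $t_0=T_{k-1}$. This yields polynomials $\phi^{k,w}$, a variable $Z_k$ and a compact set $K_k$.

Choose $0<\rho_k\le\rho_{k-1}/2$ such that

$$K_k^+:=\{\theta\in\Theta:\operatorname{dist}(\theta,K_k)\le5\rho_k\}$$

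satisfies $\mu(K_k^+)\le2\eta_k$. By learnability, we can choose $T_k$ beyond the last date of the block so that

$$P\Big(\sup_{t\ge T_k}|\hat\theta_t-\theta|>\rho_k\Big)\le2^{-k}3^{-N_{k+1}}.\tag{5}$$

There is no circularity here, because all the $N_k$ were fixed in Step 1.

*Step 3: the priors and the rule.* Define

$$g_\lambda(\theta)=1+\sum_k\sum_w\phi^{k,w}(\theta)F^{k,w}(\lambda).$$

The $k$-th term is a continuous map from $\Theta$ to $L(\Lambda)$ with norm at most $\delta_k$. The family is therefore regular, with $\|G(\theta)-1\|\le\delta$. At each $\lambda$ at most one block is nonzero, so $g_\lambda$ is a polynomial. Also $g_{\lambda^*}\equiv1$.

Within block $k$, let $\sigma$ use the hyperparameter $\ell_j$ of Lemma 4 at the dates $t_{j-1}\le s<t_j$. At all remaining dates let it use $\lambda^*$. Write $Q=Q_\sigma$. By (1) and Step 1, the density of $Q$ with respect to $P$ on histories of length $T_k$ is $Z_1\cdots Z_k$. Moreover $Z_i\le3^{n_i}$, since all weights lie in $[\frac12,\frac32]$.

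*Step 4: the limit of the estimator.* By Lemma 4 and (5),

$$Q\big(\operatorname{dist}(\hat\theta_{T_k},K_k)>\rho_k\big)\le3^{N_{k-1}}E[Z_k1\{\theta\notin K_k\}]+3^{N_k}P(|\hat\theta_{T_k}-\theta|>\rho_k)\le2^{1-k}.$$

The density up to date $T_{k+1}$ is at most $3^{N_{k+1}}$, so (5) also gives

$$Q\Big(\max_{T_k\le t\le T_{k+1}}|\hat\theta_t-\hat\theta_{T_k}|>2\rho_k\Big)\le2^{-k}.$$

By the Borel–Cantelli lemma, $Q$-almost surely only finitely many of these events occur. Since $\sum_{i\ge k}2\rho_i\le4\rho_k$, the estimator then converges, and its limit lies in $K_k^+$ for all large $k$. The set $\Theta^*:=\liminf_kK_k^+$ is null because $\mu(K_k^+)\to0$.

The event that $\hat\theta_t$ converges to a point of $\Theta^*$ thus has $Q$-probability one and $P$-probability zero. The two laws are equivalent on histories of any fixed length. Their conditional probabilities of this event are therefore one and zero at $P$-almost every $x^t$. The constant rule $\lambda^*$ generates $P$, so $A(x^t)=1$ at these histories. If $X$ is countable, every history has positive probability. □

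**Proof of Theorem 2**

At $x^s$ the posterior under $P$ is Dirichlet. Write $p$ for its mean and put $r_s=(s+m+1)^{-1/2}$, so that $\operatorname{Var}_s(\theta_x)=p_x(1-p_x)r_s^2$. If $x_{s+1}=x$, then

$$M^g_{s+1}-M^g_s=\operatorname{Cov}_s(g,\theta_x)/p_x.$$

Concavity gives $\omega(v)\le\omega(r_s)\max\{1,v/r_s\}$. Since $E_s|\theta-p|^2\le r_s^2$, it follows that $\operatorname{Var}_s(g)\le2\omega(r_s)^2$. By the Cauchy–Schwarz inequality,

$$a_s^2\le2\omega(r_s)^2\sum_x\frac{\operatorname{Var}_s(\theta_x)}{p_x}=2(m-1)\,\omega(r_s)^2r_s^2.$$

Comparison with an integral gives

$$\sum_{s\ge t}\omega(r_s)^2r_s^2\le2\int_0^{(t+m)^{-1/2}}\frac{\omega(r)^2}{r}\,dr,$$

and the series and the integral converge or diverge together. Lemma 1 now proves the first claim.

Suppose they diverge. Let $\psi(v)=\max\{-1,\min\{v,1\}\}$ and $v_s=(\theta_1-p_1)/r_s$. Let $\sigma(x^s)$ be the weight

$$g_s(\theta)=1+\tfrac12\omega(r_s)\psi(v_s).$$

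This weight belongs to $\mathcal C_\omega$, because concavity gives $\omega(r_s)\min\{1,v/r_s\}\le\omega(v)$. Its posterior covariance with $\theta_1$ is

$$c_s=\tfrac12\,\omega(r_s)\,r_s\,E_s\min\{v_s^2,|v_s|\}.$$

Under $P$, the mean $p_1$ converges almost surely to a point of $(0,1)$. The normal approximation to the Beta distribution then shows that the last expectation is eventually bounded away from zero. Hence $\sum_sc_s^2=\infty$ almost surely.

The posterior of $\theta_1$ depends only on the date and the count of outcome 1. So $M^{g_s}_{s+1}-M^{g_s}_s$ equals either $c_s/p_1$ or $-c_s/(1-p_1)$. The variables $\xi_s=M^{g_s}_{s+1}/M^{g_s}_s-1$ therefore satisfy $\sum_s\xi_s^2=\infty$ almost surely.

By (1), the density process of $Q_\sigma$ is the nonnegative $P$-martingale $Z_t=\prod_{s<t}(1+\xi_s)$. An $L^1$-bounded martingale converges and has square-summable increments almost surely (Austin, 1966). Thus $\sum_sZ_s^2\xi_s^2<\infty$, which forces $Z_t\to0$. The laws $Q_\sigma$ and $P$ are therefore mutually singular. Both give positive probability to every history, so their conditionals are singular too. Since $1\in\mathcal C_\omega$, we conclude that $A(x^t)=1$. □

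**Lemma 1.** *At every history, $A(x^t)^2\le32\,E_t\sum_{s\ge t}a_s^2$.*

*Proof.* Fix $\sigma$ and let $\xi_s=M^{\sigma(x^s)}_{s+1}/M^{\sigma(x^s)}_s-1$. Then $E_s\xi_s=0$, $E_s\xi_s^2\le4a_s^2$ and $1+\xi_s\ge\frac14$. We use the inequality $\xi-\ln(1+\xi)\le\xi^2/(1+\xi)$. By (1), the Kullback–Leibler divergence of $P(\cdot\mid x^t)$ with respect to $Q_\sigma(\cdot\mid x^t)$, up to date $T$, is

$$E_t\sum_{s=t}^{T-1}\big[\xi_s-\ln(1+\xi_s)\big]\le16\,E_t\sum_{s\ge t}a_s^2.$$

Apply Pinsker's inequality and let $T\to\infty$. The two laws differ on any event by at most $(8E_t\sum_{s\ge t}a_s^2)^{1/2}$. The triangle inequality completes the proof. □

The next lemma uses the distribution-function method of Burkholder (1973) and an extremal function in the style of Pisier (1975).

**Lemma 2.** *Let $\gamma=\gamma(\Lambda)<\infty$. On any filtered probability space, let $D_1,\dots,D_n$ be bounded real martingale differences, and let $\lambda_1,\dots,\lambda_n$ be predictable with values in a finite subset of $\Lambda$. Then*

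$$E\Big\|\sum_sD_se_{\lambda_s}\Big\|_*^2\le(108\gamma)^2\sum_sED_s^2.$$

*Proof.* First consider a walk $Y_j=\sum_{i\le j}\varepsilon_ie_{\lambda_i}$ driven by fair signs, with an arbitrary predictable sequence in $\Lambda$. Let $\tau$ be a bounded stopping time and $Y^*=\max_{j\le\tau}\|Y_j\|_*$. For $z>0$ put $k=\lfloor(z/(18\gamma))^2\rfloor$. We claim that

$$\Pr(Y^*>3z,\ \tau\le k)\le\tfrac1{18}\Pr(Y^*>z).$$

This is trivial if $k=0$. Otherwise $z\ge1$, because $\gamma\ge R_1(\Lambda)=1$. At the first time $\nu\le\tau$ at which the norm exceeds $z$, it is at most $z+1\le2z$. The event on the left then requires $\max_{i\le k}\|Y_{\nu+i}-Y_\nu\|_*>z$. By Doob's inequality, this has conditional probability at most $\gamma\sqrt k/z\le\frac1{18}$, which proves the claim.

Consequently,

$$\Pr(Y^*>3z)\le\tfrac1{18}\Pr(Y^*>z)+\Pr(18\gamma\sqrt\tau>z).$$

Integrating against $2z\,dz$ gives $\mathbb E(Y^*)^2\le18^3\gamma^2\,\mathbb E\tau$.

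Set $\kappa=2\cdot18^3\gamma^2=(108\gamma)^2$ and

$$\Phi(y)=\sup\mathbb E\big[\|y+Y_\tau\|_*^2-\kappa\tau\big],$$

where the supremum is over all such walks and stopping times. The function $\Phi$ is convex, and $\|y\|_*^2\le\Phi(y)\le2\|y\|_*^2$. Taking a first step at $\lambda$ and continuing almost optimally shows that

$$\tfrac12\big[\Phi(y+e_\lambda)+\Phi(y-e_\lambda)\big]\le\Phi(y)+\kappa.$$

Hence $i\mapsto\Phi(y+ie_\lambda)-\kappa i^2$ is concave on the integers, and lies below $\Phi(y)+bi$ for some real $b$. Convexity of $\Phi$ between consecutive integers then gives

$$\Phi(y+ve_\lambda)\le\Phi(y)+bv+\kappa\big(v^2+\tfrac14\big)\qquad\text{for all real }v.$$

Fix $J>0$ and apply this inequality conditionally at each step, with $v=JD_s$. The linear term has conditional mean zero, and $\Phi(0)=0$. Therefore

$$J^2E\Big\|\sum_sD_se_{\lambda_s}\Big\|_*^2\le\kappa\Big(J^2\sum_sED_s^2+\frac n4\Big).$$

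Divide by $J^2$ and let $J\to\infty$. □

**Lemma 3.** *Suppose $\gamma(\Lambda)=\infty$. There is a point $\lambda^*$ with the following property, where $U_r$ denotes the open ball of radius $r$ around it. For all $r,\delta,\eta\in(0,\frac12]$ there is a **block**, consisting of an integer $n$, predictable points $\lambda_1,\dots,\lambda_n\in U_r$ and functions $F^w\in L(\Lambda)$ for $w\in\{\pm1\}^n$, such that:*

**(i)** *$\|F^w\|\le\delta$, and $F^w$ vanishes outside $U_r$ and on a neighborhood of $\lambda^*$;*

**(ii)** *with $F_j=\mathbb E[F^\varepsilon\mid\varepsilon_1,\dots,\varepsilon_j]$, the variable*

$$W(\varepsilon)=\prod_{j=1}^n\frac{1+F_j(\lambda_j)}{1+F_{j-1}(\lambda_j)}$$

*satisfies $\mathbb E\sqrt W\le\eta$.*

*Proof.* If every point had a neighborhood with finite $\gamma$, compactness and subadditivity would give $\gamma(\Lambda)<\infty$. So there is a point $\lambda^*$ with $\gamma(U_r)=\infty$ for all $r>0$.

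*Localization.* Let $H\ge8$, and choose an integer $p$ with $R:=R_p(U_{r/2})\ge H\sqrt p$. Take predictable points $\lambda_j\in U_{r/2}$ and functions $h^w$ of norm at most one such that

$$\mathbb E\sum_{j\le p}\varepsilon_jh^\varepsilon(\lambda_j)\ge\tfrac34R.$$

Subtracting $h^w(\lambda^*)$ from $h^w$ lowers the left side by at most $\mathbb E|\sum_j\varepsilon_j|\le\sqrt p$. After this, $|h^w(\lambda)|\le d(\lambda,\lambda^*)$. Now truncate $h^w(\lambda)$ at the levels

$$\pm\max\big\{0,\ \min\{d(\lambda,\lambda^*)-1/p,\ r-d(\lambda,\lambda^*)\}\big\}.$$

The values on $U_{r/2}$ change by at most $1/p$. The new functions, still called $h^w$, have norm at most one and vanish where (i) requires. Since $\sqrt p+1\le R/4$, the left side remains at least $R/2$.

*A lower bound with fixed probability.* Let $b_j=\mathbb E[\varepsilon_jh^\varepsilon(\lambda_j)\mid\varepsilon_{<j}]$ and $S=\sum_j|b_j|$, so that $\mathbb ES\ge R/2$. Applying (4) conditionally, with coefficients $\operatorname{sign}(b_i)$, gives

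$$\mathbb E\Big[\sum_{i\ge j}|b_i|\ \Big|\ \varepsilon_{<j}\Big]\le R.$$

Thus $\mathbb ES^2\le2R\,\mathbb ES$. The Paley–Zygmund inequality yields

$$\Pr(S\ge R/4)\ge\frac{(\mathbb ES)^2}{4\,\mathbb ES^2}\ge\frac1{16}.$$

On this event, $\sum_jb_j^2\ge S^2/p\ge H^2/16$.

*Repetition.* Run $q$ independent copies of this construction in succession, so that $n=qp$. Let $F^\varepsilon$ be $\delta/q$ times the sum of the $q$ resulting functions. Then (i) holds.

The increment $F_j(\lambda_j)-F_{j-1}(\lambda_j)$ equals $(\delta/q)\varepsilon_jb_j$, where $b_j$ comes from the current copy. Hence $W=\prod_j(1+\varepsilon_j\beta_j)$ with predictable $\beta_j\in(-1,1)$ and $|\beta_j|\ge\delta|b_j|/(2q)$. Outside an event of probability at most $(15/16)^q$,

$$\sum_j\beta_j^2\ge\Big(\frac{\delta H}{8q}\Big)^2.$$

Because $\frac12(\sqrt{1+\beta}+\sqrt{1-\beta})\le e^{-\beta^2/8}$, we have $\mathbb E[\sqrt W\exp(\sum_j\beta_j^2/8)]\le1$. On the exceptional event we use $\mathbb EW=1$ and the Cauchy–Schwarz inequality. Together these give

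$$\mathbb E\sqrt W\le\exp\Big(-\frac18\Big(\frac{\delta H}{8q}\Big)^2\Big)+\Big(\frac{15}{16}\Big)^{q/2}.$$

Choosing first $q$ and then $H$ large proves (ii). □

**Lemma 4.** *Take a block from Lemma 3 and a date $t_0$. There are*

- *dates $t_0<t_1<\dots<t_n$,*
- *points $\ell_j=\ell_j(x^{t_{j-1}})$ among those used by the block,*
- *polynomials $\phi^w$ with $\sum_w|\phi^w|\le1$ on $\Theta$, and*
- *a compact set $K\subseteq\Theta$,*

*such that, for the weights $g_\lambda=1+\sum_wF^w(\lambda)\phi^w$ and the variable $Z=\prod_{j=1}^nM^{\ell_j}_{t_j}/M^{\ell_j}_{t_{j-1}}$,*

$$\mu(K)\le\eta,\qquad E[Z\,1\{\theta\notin K\}]\le2\eta.$$

*Proof.* We realize the signs of the block as functions of $\theta$ that the data reveal one at a time.

Since $\mu$ is nonatomic, there are Borel functions $\chi_1,\chi_2,\dots$ on $\Theta$ that are independent fair signs under $\mu$. They are bounded and orthonormal, so $\int\chi_i\varphi\,d\mu\to0$ for every integrable $\varphi$. Every posterior has a density with respect to $\mu$. Hence, for bounded $\varphi$ and fixed $t$, $E_t[\chi_i\varphi]\to0$ pointwise and in $L^1(P)$.

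Fix $\zeta>0$. For $j=1,\dots,n$ in turn, take $\varepsilon_j$ to be one of the $\chi_i$, with an index larger than those already used and so large that

$$\sum_{v\in\{\pm1\}^{j-1}}E\big|E_{t_{j-1}}[\varepsilon_j1\{\varepsilon_{<j}=v\}]\big|\le\zeta.\tag{6}$$

By learnability, $\varepsilon_j$ is almost surely a function of the path. We can therefore choose $t_j>t_{j-1}$ and a sign $\hat\varepsilon_j=\hat\varepsilon_j(x^{t_j})$ with

$$P(\hat\varepsilon_j\ne\varepsilon_j)\le\zeta.\tag{7}$$

Set $\ell_j=\lambda_j(\hat\varepsilon_{<j})$. Finally, choose polynomials with $\sum_w|\phi^w|\le1$ and

$$\sum_w\int\big|\phi^w-1\{\varepsilon=w\}\big|\,d\mu\le\zeta.\tag{8}$$

To obtain them, approximate the vector of indicators in $L^1$ by a continuous map into the unit ball of $\ell^1$, shrink this map slightly, and apply the Weierstrass theorem.

Let $\hat F_j$ denote $F_j$ evaluated at $\hat\varepsilon_1,\dots,\hat\varepsilon_j$. We claim that, for $0\le j\le n$,

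$$E\sup_\lambda\big|M^\lambda_{t_j}-1-\hat F_j(\lambda)\big|\le(n+1)\zeta.\tag{9}$$

There are three sources of error. By (8), replacing $g_\lambda$ by $1+F^\varepsilon(\lambda)$ costs at most $\zeta$. Next, for $i>j$ the increment $F_i-F_{i-1}$ is $\varepsilon_i$ times a function of $(\varepsilon_{<i},\lambda)$ bounded by one. By (6) and the tower property, its conditional expectation at $t_j$ costs at most $\zeta$. Last, by (7), replacing $F_j$ by $\hat F_j$ costs at most $j\zeta$. This proves (9).

All numerators and denominators in $Z$ and $W$ lie in $[\frac12,\frac32]$. So (7) and (9) give $E|Z-W(\varepsilon)|\le C_n\zeta$, where $C_n$ depends only on $n$. Take $\zeta<\eta/C_n$, and let $K_0=\{\theta:W(\varepsilon(\theta))>1\}$. The $\varepsilon_j$ are independent fair signs, so Lemma 3(ii) gives

$$\mu(K_0)\le E\sqrt W\le\eta,\qquad E[W\,1\{\theta\notin K_0\}]\le E\sqrt W\le\eta.$$

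Therefore $E[Z\,1\{\theta\notin K_0\}]<2\eta$. Since $Z$ is bounded, inner regularity of $\mu$ provides a compact set $K\subseteq K_0$ with the required properties. □

## References

Acciaio, B., Föllmer, H., and Penner, I. (2012). Risk assessment for uncertain cash flows: model ambiguity, discounting ambiguity, and the role of bubbles. *Finance and Stochastics*, 16:669–709.

Ajtai, M., Komlós, J., and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4:259–264.

Austin, D. G. (1966). A sample function property of martingales. *The Annals of Mathematical Statistics*, 37:1396–1397.

Bier, M. and Engelage, D. (2010). Merging of opinions under uncertainty. Bonn Econ Discussion Paper 11/2010.

Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. *The Annals of Mathematical Statistics*, 33:882–886.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *The Annals of Probability*, 1:19–42.

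Epstein, L. G. and Schneider, M. (2003). Recursive multiple-priors. *Journal of Economic Theory*, 113:1–31.

Fabes, E. B., Jerison, D. S., and Kenig, C. E. (1984). Necessary and sufficient conditions for absolute continuity of elliptic-harmonic measure. *Annals of Mathematics*, 119:121–141.

Föllmer, H. and Penner, I. (2006). Convex risk measures and the dynamics of their penalty functions. *Statistics & Decisions*, 24:61–96.

Harrison, J. M. and Kreps, D. M. (1978). Speculative investor behavior in a stock market with heterogeneous expectations. *The Quarterly Journal of Economics*, 92:323–336.

Kabanov, Y. M., Liptser, R. S., and Shiryaev, A. N. (1977). On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik*, 33:203–221.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224.

Kalai, E. and Lehrer, E. (1994). Weak and strong merging of opinions. *Journal of Mathematical Economics*, 23:73–86.

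Marinacci, M. (2002). Learning from ambiguous urns. *Statistical Papers*, 43:143–151.

Marinacci, M. and Massari, F. (2019). Learning from ambiguous and misspecified models. *Journal of Mathematical Economics*, 84:144–149.

Massari, F. and Newton, J. (2019). When does ambiguity fade away? Working paper, October 20. Revised version in *Economics Letters*, 194:109404, 2020.

Morris, S. (1996). Speculative investor behavior and learning. *The Quarterly Journal of Economics*, 111:1111–1133.

Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350.

Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153.

Schervish, M. J. and Seidenfeld, T. (1990). An approach to consensus and certainty with increasing evidence. *Journal of Statistical Planning and Inference*, 25:401–414.

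Werner, J. (2017). Speculative bubbles, heterogeneous beliefs, and learning. Mimeo, University of Minnesota.
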